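\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage,hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\wred}{\hat{R}}
\newcommand{\mlp}{\hat{P}}
\newcommand{\ed}{\stackrel{\mathrm{def}}{=}}
\DeclareMathOperator{\poi}{poi}
\DeclareMathOperator{\vol}{vol}

\title{Universal Compression Beyond Envelope Classes:\\
A Volume Formula and Efficient Codes via Poisson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Poisson sampling determines the redundancy of an envelope class by treating
each symbol separately. We show that the technique remains effective when the
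class couples the symbols. Our main result concerns an \emph{arbitrary} class
of i.i.d.\ sources over $k$ symbols, with minimax worst-case redundancy $R$ at
block length $n$. Given an oracle that maximizes likelihood over the class under
known background noise, we construct a block code, with a shared random seed,
that runs in time polynomial in $n$ and $k$ and has worst-case redundancy
$O((R+1)\log^2(nk))$. The oracle can be implemented for every convex class over
which linear functions can be maximized efficiently.

We obtain sharper results for classes defined by any number of upper bounds on
expectations of nonnegative functions. Their redundancy is at most the
log-volume of an explicit convex body, plus one bit. If a finitely supported
distribution meets the bounds with a margin and the redundancy is at most $n$,
this formula is tight up to a constant factor in the block length and an
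additive logarithmic term. Over finite alphabets, a polynomial-time code with
membership access to the constraints attains the formula to within
$\frac12\log n+O(1)$. The known single-letter formula for envelopes is the case
where the body is a box.
\end{abstract}

\section{Introduction}

A sequence $x$ drawn from a known distribution $P$ can be represented with about
$\log(1/P(x))$ nats. Throughout the paper logarithms are natural, and a bit
counts as $\log 2$ nats. In universal compression we know only a class $\cP$ of
candidate distributions, and would like to do almost as well as the best of them
on every sequence. The smallest possible loss is the \emph{worst-case
redundancy}
\[
\wred(\cP)\ed\inf_Q\sup_{P\in\cP}\sup_x\log\frac{P(x)}{Q(x)}.
\]
Shtarkov~\cite{Sht87} showed that
\[
\wred(\cP)=\log S(\cP),\qquad
S(\cP)\ed\sum_x\mlp(x),\qquad
\mlp(x)\ed\sup_{P\in\cP}P(x),
\]
and that the optimal $Q$ is the \emph{normalized maximum likelihood}
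distribution $\mlp/S(\cP)$.

We consider i.i.d.\ sources. For a distribution $p$ over an alphabet and a
string $x$, we write $p(x)\ed\prod_t p_{x_t}$. For a class $\cP$ of such
distributions, $\cP^n$ is the induced class over strings of length $n$. The
alphabet is $[k]\ed\{1,\ldots,k\}$ or the positive integers.

For fixed $k$ there are polynomially many types, so the Shtarkov sum can be
evaluated directly, and the redundancy is $O(\log n)$. In text and many other
applications, $k$ is comparable to $n$ or larger. The class of all distributions
then has at least linear redundancy, and compression must rely on what is known
about the source. Shtarkov's solution now involves a sum over exponentially many
types, even when each term is easy to compute. It therefore leaves two questions
open. How large is the redundancy of a given class? Can a code approach it in
polynomial time?

Both questions are well understood when each symbol probability is constrained
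separately. This paper addresses them when the constraints involve many symbols
at once. The next section reviews the known results, and the one after it
describes ours.

\section{Envelopes and General Classes: Known Results}

The \emph{envelope class} of a sequence $f$ consists of all distributions with
$p_i\le f_i$ for every $i$. These classes were introduced in~\cite{BGG09}.
Acharya, Jafarpour, Orlitsky and Suresh~\cite{AJOS14}, whose paper is our
starting point, showed by Poisson sampling that for summable $f$ the redundancy
of a Poisson sample of mean size $n$ is
\begin{equation}
\label{eqn:single}
\sum_i\log\sigma(nf_i)+O_f(\log n),
\end{equation}
where $\sigma(\Lambda)$ is the Shtarkov sum of the Poisson distributions with
mean at most $\Lambda$. Efficient adaptive codes for regularly varying envelopes
were constructed in~\cite{BGO15,BBG16}. The code of~\cite{BBG16} is within a
factor $O(\log\log n)$ of the minimax expected redundancy.

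An envelope cannot express a bound on a moment or on a tail probability. Nor can
it express that $p$ is monotone in a partial order, has given marginals, or is a
mixture of given distributions. Replacing such a class by its envelope can
increase the redundancy by a power of $n$, as Section~\ref{sec:tail} shows.

For general classes, the redundancy has been bounded through covering
numbers~\cite{CBL01,BFR20}. These bounds do not come with efficient codes. In
the Gaussian location model, Mourtada~\cite{Mou23} expressed the redundancy of a
convex set of means through its intrinsic volumes, and proved a comparison
inequality for arbitrary sets. Our Theorem~\ref{thm:volume} and
Lemma~\ref{lem:comparison} are Poisson counterparts of these two results.

On the computational side, fast methods are known for the class of all
distributions~\cite{KM07}, for tilted product codes on the counts~\cite{YB17},
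and for some small parametric families~\cite{BRW14}. Log-concave sampling makes
the uniform mixture over a convex class computable~\cite{KV02}, but the
guarantee of that mixture grows with the dimension of the class, which may
exceed $n$. For binary prediction with smoothed contexts, \cite{BHS23} obtained
sublinear regret from a maximum-likelihood oracle. We know of no earlier
polynomial-time code whose redundancy is within a polylogarithmic factor of the
optimum for all convex classes over a large alphabet.

\section{New Results and Techniques}

\paragraph{Arbitrary classes.}
Theorem~\ref{thm:oracle} reduces worst-case compression to optimization. Let
$\cP$ be any class over $[k]$, and suppose that we can maximize
$\prod_j(p_{z_j}+a_j)$ over $p\in\cP$, for given symbols $z_j$ and numbers
$a_j\ge0$. Then a block code with a shared seed, running in time polynomial in
$n$ and $k$, has worst-case redundancy
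\[
O\big((\wred(\cP^n)+1)\log^2(nk)\big).
\]
The constant is absolute, and the code needs no other information about $\cP$.
By Corollary~\ref{cor:convex}, this covers every convex class over which linear
functions can be maximized in polynomial time.

The code uses Poisson samples in two ways. The encoder first describes the
maximum-likelihood distribution approximately, by conveying synthetic samples
from it. It then codes the data with a likelihood that is perturbed by Poisson
noise at several scales. The analysis of both steps rests on a comparison
inequality for Poisson Shtarkov sums, Lemma~\ref{lem:comparison}, which bounds
their cost directly by the redundancy of the class.

Three ingredients come from earlier work. Sequentially normalized maximum
likelihood appears in~\cite{RR08}. Perturbation by artificial samples, including
a Poisson number of them, is used in online
learning~\cite{RSS12,HHSY22,BHS23}. Conveying a sample by its index in a shared
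random list is studied in~\cite{HJMR10}, and is done block by block
in~\cite{HPH19}.

\paragraph{Moment classes.}
For a family $\cW$ of nonnegative functions on a finite or countable alphabet,
let
\[
K_\cW\ed\Big\{\lambda\ge0:\ \sum_i\lambda_i\le1,\quad
\sum_i\lambda_iw_i\le1\text{ for all }w\in\cW\Big\}.
\]
The \emph{moment class} $\cM_\cW$ consists of the distributions in $K_\cW$.
Envelopes, tail bounds and moment bounds, in any combination, are of this form.

Formula~\eqref{eqn:single} is the log-volume of the box with sides
$\sigma(nf_i)$. We show that the right generalization is the log-volume
$V(nK_\cW)$ of the \emph{union} of these boxes over all $f\in K_\cW$. For
independent Poisson counts with means in $nK_\cW$, Theorem~\ref{thm:volume}
places the redundancy between $V((3-e)nK_\cW)$ and $V(nK_\cW)$, and these are
less than a factor $3.55$ apart. Theorem~\ref{thm:moment} transfers the formula
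to fixed length. Its lower bound assumes a margin in the constraints and
redundancy at most $n$. Over finite alphabets, Theorem~\ref{thm:volumecode}
attains $V(nK_\cW)+\frac12\log n+O(1)$ in polynomial time, given a membership
oracle for $K_\cW$.

We treat moment classes in Sections~\ref{sec:corner} and~\ref{sec:moment}, and
arbitrary classes in Sections~\ref{sec:comparison} and~\ref{sec:general}.
Section~\ref{sec:tail} applies the volume formula to tail classes.

\section{Preliminary Results}

\subsection{The Poisson Model}

Let $\poi(\lambda,j)\ed e^{-\lambda}\lambda^j/j!$. For a summable vector
$\lambda\ge0$, let $P_\lambda(m)\ed\prod_i\poi(\lambda_i,m_i)$. For a set $K$ of
such vectors, $S(K)$ and $\wred(K)$ refer to the class
$\{P_\lambda:\lambda\in K\}$. If $p$ is sampled a Poisson number of times with
mean $T$, the multiplicities have distribution $P_{Tp}$. Hence $\wred(T\cP)$,
where $T\cP\ed\{Tp:p\in\cP\}$, is the redundancy of $\cP$ under Poisson
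sampling.

\begin{Lemma}[Basic properties~\cite{AJOS14}]
\label{lem:basic}
Redundancy does not increase on passing to a subclass or to a function of the
observation. The sequence $\wred(\cP^n)$ is nondecreasing and subadditive.
Furthermore,
\[
S(T\cP)=\sum_{j\ge0}\poi(T,j)\,S(\cP^j)
\qquad\text{and}\qquad
\wred(\cP^n)\le\wred(n\cP)+\log2.
\]
\end{Lemma}

The next lemma is a variant of the converse bound in~\cite{AJOS14}.

\begin{Lemma}[Poisson redundancy]
\label{lem:poisson}
If $\wred(\cP^n)\le\Gamma\le n$, then for all $T>0$,
\[
\wred(T\cP)\le\Gamma+\frac{2T\Gamma}n,
\qquad\text{and}\qquad
\wred\Big(\frac n7\cP\Big)\le\Gamma+\log2.
\]
\end{Lemma}
\begin{proof}
By monotonicity and subadditivity, $S(\cP^j)\le e^{\Gamma+j\Gamma/n}$ for all
$j$, and $S(\cP^j)\le e^\Gamma$ for $j\le n$. Hence
$\wred(T\cP)\le\Gamma+T(e^{\Gamma/n}-1)\le\Gamma+2T\Gamma/n$. For $T=n/7$,
\[
e^{-\Gamma}S(T\cP)\le1+\sum_{j>n}\poi(T,j)e^{j}
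\le1+e^{-n}\sum_j\poi(T,j)e^{2j}=1+e^{T(e^2-1)-n}\le2.\qedhere
\]
\end{proof}

\subsection{Codes and Running Time}

A \emph{code} is a prefix-free binary encoding of $[k]^n$, where $n,k\ge2$. Its
redundancy is the maximum over $x$ of the length of the codeword of $x$ minus
$\log(1/\mlp(x))$. Given the successive conditional probabilities of a
distribution $Q$, arithmetic coding encodes and decodes with length
$\log(1/Q(x))+O(1)$.

The encoder and the decoder share a random \emph{seed}. Our codes are lossless
for every seed. With probability at least $1-2^{-n}$ over the seed, the stated
redundancy holds for \emph{all} inputs simultaneously, so one seed can be drawn
and fixed. Running times count as single steps the arithmetic operations on real
numbers, the evaluation of explicit one-variable functions and their inverses,
and oracle calls. Oracles are deterministic. We do not optimize constants or the
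degrees of the polynomials.

\section{The Redundancy of Poisson Corners}
\label{sec:corner}

\subsection{One Symbol}

The largest probability that a Poisson distribution with mean at most $\Lambda$
assigns to $m$ is
\[
h_m(\Lambda)\ed\poi(\min\{\Lambda,m\},m),
\]
and $\sigma=\sum_{m\ge0}h_m$. Since
$h_m'(\Lambda)=\poi(\Lambda,m-1)-\poi(\Lambda,m)$ for $\Lambda<m$, the
derivatives telescope to
\begin{equation}
\label{eqn:sigmaprime}
\sigma'(\Lambda)=\poi(\Lambda,\lfloor\Lambda\rfloor)=\max_j\poi(\Lambda,j).
\end{equation}
This function is continuous and decreasing, so $\sigma$ is increasing and
concave, with $\sigma(0)=1$. Stirling's bound $\poi(j,j)\ge1/(e\sqrt j)$ at
$j=\lfloor\Lambda\rfloor+1$ gives the first of the estimates
\begin{equation}
\label{eqn:sigmabounds}
\frac1{e\sqrt{1+\Lambda}}\le\sigma'(\Lambda)\le1,
\qquad
(1+\Lambda)^{1/e}\le\sigma(\Lambda)\le1+\Lambda,
\end{equation}
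and the second follows by comparing derivatives.

Let $\nu_m$ and $\nu=\sum_m\nu_m$ be the measures on $[0,\infty)$ with
distribution functions $h_m$ and $\sigma$. Thus $\nu_0$ is a unit mass at zero,
and the other $\nu_m$ have no atoms. Let $\kappa\ed3-e=0.2817\ldots$

\begin{Lemma}
\label{lem:laplace}
For $m\ge1$ and $a\ge0$,
\[
\int e^{-a\lambda/\kappa}\,d\nu_m(\lambda)\le\poi(m,m)\,(1+a)^{-m}.
\]
\end{Lemma}
\begin{proof}
Let $Z_1,\ldots,Z_m$ be independent with distribution function $ze^{1-z}$ on
$[0,1]$. As $h_m(mz)=\poi(m,m)(ze^{1-z})^m$, the measure $\nu_m/\poi(m,m)$ is
the law of $m\max_jZ_j$, which is at least $\sum_jZ_j$. It therefore suffices to
show that $\EE e^{-aZ_1/\kappa}\le1/(1+a)$.

The mean of $Z_1$ is $\int_0^1(1-ze^{1-z})\,dz=\kappa$, and its density
$q(z)=(1-z)e^{1-z}$ on $[0,1]$ is log-concave. Let $q_0$ be the exponential
density with mean $\kappa$. Then $\{q>q_0\}$ is an interval. Let $l$ be the
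affine function that agrees with $e^{-az/\kappa}$ at its endpoints. By
convexity, $(e^{-az/\kappa}-l(z))(q(z)-q_0(z))\le0$ for all $z\ge0$. Since
$\int l\,(q-q_0)=0$,
\[
\EE e^{-aZ_1/\kappa}\le\int e^{-az/\kappa}q_0(z)\,dz=\frac1{1+a}.\qedhere
\]
\end{proof}

\subsection{The Volume Formula}

A \emph{corner} is a nonempty compact convex set $K\subseteq[0,\infty)^k$ such
that $0\le\lambda'\le\lambda\in K$ implies $\lambda'\in K$. Define
\[
B(K)\ed\bigcup_{\lambda\in K}\prod_{i=1}^k[0,\sigma(\lambda_i)]
\qquad\text{and}\qquad
V(K)\ed\log\vol B(K).
\]
The set $B(K)$ is convex because $\sigma$ is concave. The functional $V$ is
monotone, and additive over products. In particular, for a box it equals
$\wred(K)$.

Over a countable alphabet, we call a set $K$ of summable vectors a corner if it
is closed under decreasing coordinates and all its sections $K\cap\RR^k$ are
corners. We then let $V(K)$ be the increasing limit of $V(K\cap\RR^k)$.

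\begin{Theorem}
\label{thm:volume}
For every corner $K$,
\[
V(\kappa K)\le\wred(K)\le V(K).
\]
Furthermore, $V(sK)\ge sV(K)$ for $0<s\le1$.
\end{Theorem}

The proof encloses the corner between a box and a simplex, separately for each
vector of multiplicities. This is a classical device for corners, see
e.g.~\cite{CKLMS90}.

\begin{proof}
For $m$ supported on $[k]$, setting the other means to zero only increases
$P_\lambda(m)$. Hence $S(K\cap\RR^k)$ increases to $S(K)$, and we may assume that
the alphabet is finite.

Let $\psi(y)\ed0$ for $0\le y\le1$ and $\psi(y)\ed\sigma^{-1}(y)$ for $y>1$.
This map carries Lebesgue measure to $\nu$, and $y\in B(K)$ if and only if
$(\psi(y_1),\ldots,\psi(y_k))\in K$. Writing
$\nu_m\ed\nu_{m_1}\otimes\cdots\otimes\nu_{m_k}$ for a vector $m$, we obtain
\begin{equation}
\label{eqn:decomposition}
\vol B(K)=\nu^{\otimes k}(K)=\sum_m\nu_m(K).
\end{equation}
The first assertion will follow by summing
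\begin{equation}
\label{eqn:termwise}
\nu_m(\kappa K)\le\max_{\lambda\in K}P_\lambda(m)\le\nu_m(K).
\end{equation}

For the right inequality, $K$ contains the box $[0,\lambda]$ for each
$\lambda\in K$, and
$P_\lambda(m)\le\prod_ih_{m_i}(\lambda_i)=\nu_m([0,\lambda])$.

For the left inequality, let $I\ed\{i:m_i\ge1\}$. If the maximum is zero, then
by convexity some coordinate in $I$ vanishes on all of $K$, and
$\nu_m(\kappa K)=0$. Otherwise let $\lambda^*$ attain it. Since coordinates can
be decreased, $\lambda_i^*=0$ outside $I$ and $0<\lambda_i^*\le m_i$ on $I$. Let
\[
a_i\ed\frac{m_i}{\lambda_i^*}-1\ge0,
\qquad
b\ed\sum_{i\in I}a_i\lambda_i^*=\sum_{i\in I}(m_i-\lambda_i^*).
\]
For $\lambda\in K$, the restriction of $\lambda$ to $I$ is also in $K$. The
derivative of the log-likelihood from $\lambda^*$ toward this restriction is
nonpositive, that is, $\sum_{i\in I}a_i\lambda_i\le b$. Hence
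$\exp(b-\sum_{i\in I}a_i\lambda_i/\kappa)\ge1$ on $\kappa K$. By
Lemma~\ref{lem:laplace},
\[
\nu_m(\kappa K)\le e^b\prod_{i\in I}\poi(m_i,m_i)
\Big(\frac{\lambda_i^*}{m_i}\Big)^{m_i}=P_{\lambda^*}(m).
\]

Finally, the concavity of $\sigma$ gives $B(sK)\supseteq sB(K)+(1-s)[0,1]^k$.
By the Brunn--Minkowski inequality, $\vol B(sK)\ge(\vol B(K))^s$.
\end{proof}

\section{The Redundancy of Moment Classes}
\label{sec:moment}

\subsection{Fixed-Length Sequences}

Because probabilities sum to one, upper bounds that are met with equality may
leave only a single distribution. A lower bound on the redundancy therefore
needs some room in the constraints. We say that $\cW$ has \emph{margin $\gamma$
on $\ell$ symbols}, where $0<\gamma\le1$, if some distribution $p^0$ supported
on $\ell$ symbols satisfies $\sum_ip^0_iw_i\le1-\gamma$ for all $w\in\cW$. Every
envelope with $\sum_if_i>1$ has a positive margin on finitely many symbols.

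\begin{Theorem}
\label{thm:moment}
For every moment class, $\wred(\cM_\cW^n)\le V(nK_\cW)+\log2$. If $\cW$ has
margin $\gamma$ on $\ell$ symbols and $\wred(\cM_\cW^n)\le n$, then also
\[
\wred(\cM_\cW^n)\ge V\Big(\frac{\gamma n}{25}K_\cW\Big)-\ell\log(n+1)-\log2.
\]
\end{Theorem}
\begin{proof}
The upper bound follows from $\cM_\cW\subseteq K_\cW$, Lemma~\ref{lem:basic} and
Theorem~\ref{thm:volume}.

Let $K'$ consist of the vectors in $K_\cW$ that vanish on the support of $p^0$.
For $\lambda\in K'$, the distribution
$\gamma\lambda+(1-\gamma\sum_i\lambda_i)p^0$ belongs to $\cM_\cW$. Therefore,
\[
\wred(\cM_\cW^n)+\log2
\stackrel{(a)}\ge\wred\Big(\frac n7\cM_\cW\Big)
\stackrel{(b)}\ge\wred\Big(\frac{\gamma n}7K'\Big)
\stackrel{(c)}\ge V\Big(\frac{\gamma n}{25}K'\Big)
\stackrel{(d)}\ge V\Big(\frac{\gamma n}{25}K_\cW\Big)-\ell\log(n+1),
\]
where $(a)$ is Lemma~\ref{lem:poisson}, $(b)$ discards the multiplicities on the
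support of $p^0$, $(c)$ uses Theorem~\ref{thm:volume} and $\kappa/7>1/25$, and
$(d)$ uses $K_\cW\subseteq K'\times[0,1]^\ell$ and~\eqref{eqn:sigmabounds}.
\end{proof}

\begin{Remark}
By Theorem~\ref{thm:volume}, the two volume terms are at most a factor
$25/\gamma$ apart. If $\cW$ has a margin, and $V(nK_\cW)$ is finite, slowly
varying in $n$, and of larger order than $\log n$, then the theorem gives
$\wred(\cM_\cW^n)=(1+o(1))V(nK_\cW)$.
\end{Remark}

\subsection{A Polynomial-Time Code}

Equation~\eqref{eqn:decomposition} also defines a coding distribution. The next
lemma makes it computable. For an integer $m$, let $\varphi_m(y)$ be the density
$d\nu_m/d\nu$ evaluated at $\psi(y)$. Note that $\sum_m\varphi_m=1$.

\begin{Lemma}
\label{lem:logconcave}
Every $\varphi_m$ is log-concave.
\end{Lemma}
\begin{proof}
The function $\varphi_0$ is the indicator of $[0,1]$. For $m\ge1$, $\varphi_m$
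vanishes outside $(1,\sigma(m))$. On this interval, with $\lambda=\psi(y)$,
Equation~\eqref{eqn:sigmaprime} gives
\begin{equation}
\label{eqn:phi}
\varphi_m(y)=\frac{h_m'(\lambda)}{\sigma'(\lambda)}
=\Big(1-\frac\lambda m\Big)\min_{0\le j\le m-1}\frac{j!\,\lambda^{m-1-j}}{(m-1)!}.
\end{equation}
The first factor is concave in $y$, because $\psi$ is convex. Also,
$(\log\psi)'(y)=1/(\lambda\sigma'(\lambda))$, and
$\lambda\sigma'(\lambda)=(j+1)\poi(\lambda,j+1)$ increases on each interval
$[j,j+1]$. So $\psi$ is log-concave on $(1,\infty)$, and the second factor is a
minimum of log-concave functions.
\end{proof}

We use the volume algorithm of~\cite{DFK91}. It is given a membership oracle for
a convex body, a ball inside the body and a ball around it. It estimates the
volume within a factor $1\pm\delta$ with probability $1-\delta'$, in time
polynomial in the dimension, $1/\delta$, $\log(1/\delta')$ and the logarithm of
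the ratio of the radii.

\begin{Theorem}
\label{thm:volumecode}
Let the alphabet be $[k]$. Suppose we are given a membership oracle for $K_\cW$
and a number $\eta>0$ with $[0,\eta]^k\subseteq K_\cW$. Then $\cM_\cW^n$ has a
code with a shared seed and redundancy at most
\[
V(nK_\cW)+\tfrac12\log n+O(1),
\]
whose encoder and decoder run in time polynomial in $n$, $k$ and $\log(1/\eta)$.
\end{Theorem}
\begin{proof}
Let $B\ed B(nK_\cW)$ and $Q(m)\ed\nu_m(nK_\cW)/\vol B$. We encode the
multiplicities $m$ of $x$ using $Q$, and then the index of $x$ among the
$\binom n{m_1,\ldots,m_k}$ strings with these multiplicities.
By~\eqref{eqn:termwise},
\[
Q(m)\vol B\ge\max_{p\in\cM_\cW}P_{np}(m)
=\poi(n,n)\binom n{m_1,\ldots,m_k}\mlp(x).
\]
As $\poi(n,n)\ge1/(e\sqrt n)$, this code has the stated redundancy.

The marginals of $Q$ satisfy
\[
Q(m_1,\ldots,m_i)\vol B=\int h,
\qquad
h(y)\ed\mathbf 1_B(y)\prod_{l\le i}\varphi_{m_l}(y_l).
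\]
It suffices to estimate these integrals within a factor $e^{\pm1/k}$.
Normalizing the estimates over $m_i\in\{0,\ldots,n\}$ then gives conditional
probabilities that lose at most $2$ nats in total.

By Lemma~\ref{lem:logconcave}, $h$ is log-concave. It is at most one and
vanishes outside $[0,n+1]^k$. Consider the box whose $l$th side is
$[\sigma(\eta/2),\sigma(\eta)]$ if $l\le i$ and $m_l\ge1$, and is $[0,1]$
otherwise. Since $\eta\le1/2$, its sides are at least $\eta/4$, and
by~\eqref{eqn:phi}, $h\ge((\eta/2)^n/n!)^k$ on it. Let $\delta\ed1/(10k)$. For a
number $D\ge1$ that is polynomial in $n$, $k$ and $\log(1/\eta)$, we thus have
$h\ge e^{-D}$ on the box, and the region $\{h<e^{-D}\}$ carries at most a
fraction $\delta$ of $\int h$.

Let $d\ed\lceil D^2/\delta\rceil$. The set
\[
\big\{(y,z)\in\RR^k\times\RR^d:\ 0\le z_j\le1+d^{-1}\log h(y)\text{ for all }j\big\}
\]
is convex, contains the product of the box with $[0,1/2]^d$, and has volume
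$\int(1+d^{-1}\log h)_+^d$. The integrand is at most $h$, and is at least
$e^{-\delta}h$ where $h\ge e^{-D}$. The volume algorithm therefore yields the
required estimates. We take $\delta'=2^{-n-1}(n+1)^{-k}$, so that with
probability $1-2^{-n}$ they are accurate for all $(m_1,\ldots,m_i)$. The two
parties compute identical estimates from the seed, and we force these to be
positive, so the code is always lossless.
\end{proof}

\section{A Comparison Inequality for Poisson Classes}
\label{sec:comparison}

In this section and the next, $\cP$ is an arbitrary nonempty class over $[k]$.
We assume that it is closed, which does not affect its redundancy.

Thinning a Poisson variable and adding independent noise replaces its mean $u$
by $cu+b$, and cannot increase redundancy. We show that the same holds for a
family of nonlinear maps of the mean. The proof interpolates between the two
classes, in the manner of Gaussian comparison inequalities.

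\begin{Lemma}[Comparison]
\label{lem:comparison}
Let $g_1,\ldots,g_k:[0,\infty)\to[0,\infty)$ be concave, nondecreasing and
$1$-Lipschitz, and let $g(\lambda)\ed(g_1(\lambda_1),\ldots,g_k(\lambda_k))$.
Then $S(g(K))\le S(K)$ for every $K\subseteq[0,\infty)^k$.
\end{Lemma}
\begin{proof}
By continuity and monotone convergence, we may assume that $K$ is finite. For
$0\le t\le1$, let
\[
W_\lambda(m,m')\ed P_{t\lambda}(m)\,P_{(1-t)g(\lambda)}(m'),
\qquad
\hat W\ed\max_{\lambda\in K}W_\lambda,
\qquad
\Phi(t)\ed\sum_{m,m'}\hat W(m,m').
\]
Then $\Phi(0)=S(g(K))$ and $\Phi(1)=S(K)$. The terms are Lipschitz in $t$ with
summable constants. So $\Phi$ is Lipschitz, and for almost every $t$ it can be
differentiated termwise. If $\hat\lambda$ attains $\hat W(m,m')$, the derivative
of that term is
\[
\hat W(m,m')\sum_i\Big(\frac{m_i}t-\hat\lambda_i-\frac{m_i'}{1-t}+g_i(\hat\lambda_i)\Big).
\]
Writing $e_i$ for the $i$th unit vector, we have
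\[
\frac{m_i+1}t\,\hat W(m+e_i,m')=\max_\lambda\lambda_iW_\lambda(m,m'),
\]
and similarly for $m'$. Shifting the summation indices gives
\[
\Phi'(t)=\sum_{m,m',i}\Big\{
\max_\lambda\big[\lambda_iW_\lambda-\hat\lambda_i\hat W\big]
-\max_\lambda\big[g_i(\lambda_i)W_\lambda-g_i(\hat\lambda_i)\hat W\big]\Big\}.
\]
The first maximum is nonnegative. By the assumptions, $g_i$ agrees at
$\lambda_i$ and $\hat\lambda_i$ with some function $cu+b$, where $0\le c\le1$
and $b\ge0$. Hence
\[
g_i(\lambda_i)W_\lambda-g_i(\hat\lambda_i)\hat W
=c\,(\lambda_iW_\lambda-\hat\lambda_i\hat W)+b\,(W_\lambda-\hat W)
\]
is at most the first maximum, and $\Phi'(t)\ge0$.
\end{proof}

Let $H^2(p,q)\ed\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$ be the squared Hellinger
distance. The next lemma bounds the fluctuations of the likelihood by the
Shtarkov sum. A related bound in~\cite{GM19} uses the Shtarkov sum of a tempered
class. The comparison lemma lets us use the sum of the original class. Passing
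to $(p+\mu)/2$ is standard in the analysis of maximum likelihood~\cite{vdG00}.

\begin{Lemma}[Likelihood deviations]
\label{lem:deviation}
Let $\mu$ be any distribution over $[k]$, and let $T,b>0$. The sums below run
over the support of $\mu$.
\begin{enumerate}
\item[(a)] If $Y\sim P_{(1+b)T\mu}$, then
\[
\EE\max_{p\in\cP}\exp\Big(\sum_iY_i\log\frac{p_i+b\mu_i}{(1+b)\mu_i}\Big)\le S(T\cP).
\]
\item[(b)] If $Y\sim P_{T\mu}$, then
\[
\EE\max_{p\in\cP}\exp\Big(\frac12\sum_iY_i\log\frac{p_i+\mu_i}{2\mu_i}
+\frac T{32}H^2(p,\mu)\Big)\le S(T\cP).
\]
\end{enumerate}
\end{Lemma}
\begin{proof}
If $Y\sim P_\theta$, then by Lemma~\ref{lem:comparison},
\[
\EE\max_{p\in\cP}\frac{P_{g(Tp)}(Y)}{P_\theta(Y)}\le S(g(T\cP))\le S(T\cP).
\]
Part (a) is the case $g_i(u)=u+bT\mu_i$.

For part (b), take $g_i(u)=\sqrt{T\mu_i(u+T\mu_i)/2}$, whose slope is less than
one, and let $\bar p\ed(p+\mu)/2$. The logarithm of the ratio is
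\[
\frac12\sum_iY_i\log\frac{\bar p_i}{\mu_i}+T\Big(1-\sum_i\sqrt{\mu_i\bar p_i}\Big),
\]
and its last term equals $TH^2(\bar p,\mu)/2$. Finally,
$H^2(\bar p,\mu)\ge H^2(p,\mu)/16$, because
$\bar p_i-\mu_i=(p_i-\mu_i)/2$ and
$\sqrt{\bar p_i}+\sqrt{\mu_i}\le2(\sqrt{p_i}+\sqrt{\mu_i})$.
\end{proof}

\section{Efficient Codes for Arbitrary Classes}
\label{sec:general}

A \emph{likelihood oracle} for $\cP$ receives a list
$(z_1,a_1),\ldots,(z_N,a_N)$, with $z_j\in[k]$ and $a_j\ge0$. It returns a
distribution $p\in\cP$ that maximizes
\[
\prod_{j=1}^N(p_{z_j}+a_j)
\]
to within a factor $e^{1/n}$. When all $a_j$ vanish, this is maximum likelihood.
A positive $a_j$ allows for the possibility that the $j$th observation came from
a known background source.

\begin{Theorem}
\label{thm:oracle}
There is a single block code with a shared seed that, given a likelihood oracle
for any class $\cP$ over $[k]$, has redundancy at most
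\[
C\,\big(\wred(\cP^n)+1\big)\log^2(nk),
\]
where $C$ is an absolute constant. The running times of its encoder and decoder,
including the lengths of their oracle queries, are polynomial in $n$ and $k$.
\end{Theorem}

Let $L\ed\log(nk)$. Until Section~\ref{sec:assemble}, suppose that both parties
know an integer $\Gamma$ with $\max\{1,\wred(\cP^n)\}\le\Gamma\le n$. Call a
distribution $\mu$ \emph{smooth} if $\mu_i\ge1/(nk)$ for all $i$.

Each randomized step below is a \emph{trial} that succeeds with probability at
least $1/2$, and whose success the encoder can check. The encoder makes $2nk$
independent trials from the seed and sends the index of a successful one. This
costs $O(L)$ nats and fails with probability at most $2^{-2nk}$. Different steps
use independent parts of the seed. To bound the running time, a trial is
abandoned if the total size of its Poisson samples exceeds $100$ times its mean,
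which has probability at most $1/100$.

\subsection{Describing a Distribution}

\begin{Lemma}
\label{lem:describe}
Suppose that the encoder knows $p\in\cP$. In polynomial time, and with
$O(\Gamma L^2)$ nats, it can convey a smooth $\mu$ with
$H^2(p,\mu)\le2048\,\Gamma/n$, except with probability at most $n2^{-2nk}$.
\end{Lemma}
\begin{proof}
The parties maintain a smooth $\mu$ and a number $r$ with $H^2(p,\mu)\le r$.
Initially $\mu$ is uniform and $r=2$. We show that as long as
$r\ge2048\,\Gamma/n$, a message of $O(\Gamma L)$ nats halves $r$. At most
$\log_2n$ such stages are needed.

\emph{One block.} Let $P\ed P_{p/r}$ and $P'\ed P_{\mu/r}$. Let $s\ed1/L<1$ and
$z_i\ed p_i/\mu_i\le e^L$. Then
\[
\log\EE_P\Big(\frac P{P'}\Big)^s
=\frac1r\sum_i\mu_i\big[z_i^{1+s}-z_i-s(z_i-1)\big].
\]
If $z_i\le4$, the bracket is at most $(z_i-1)^2$, because
$z_i^s\le1+s(z_i-1)$. If $z_i>4$, it is at most $(e-1)z_i$. In both cases it is
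at most $9(\sqrt{z_i}-1)^2$, so the right side is at most $9$. With
$M\ed(nk)^{17}$, Markov's inequality gives
\[
\zeta\ed\sum_m\min\{P(m),MP'(m)\}\ge1-P(P/P'>M)\ge1-e^{-8}\ge e^{-1/1024}.
\]

Let $N\ed512(\Gamma+2)$. The parties draw $20NM$ candidates from $P'$ using the
seed. The encoder accepts each candidate $m$ with probability
$\min\{1,P(m)/(MP'(m))\}$, and sends the index of the first accepted one with
$O(L)$ nats. Each candidate is accepted with probability $\zeta/M$, so none is
with probability at most $e^{-10N}$. The probability that the decoder receives
$m$ is at most $P(m)/\zeta$.

\emph{One stage.} A trial conveys $N$ independent blocks. Let $Y$ be their sum
and $T\ed N/r$. The probability that all the blocks are conveyed and $Y=m$ is at
most $e^{N/1024}P_{Tp}(m)$. Both parties ask the oracle for a
maximum-likelihood distribution $\hat p$ for the multiplicities $Y$. Since
$p\in\cP$,
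\[
\sum_iY_i\log\frac{\hat p_i+p_i}{2p_i}
\ge\frac12\sum_iY_i\log\frac{\hat p_i}{p_i}\ge-\frac12.
\]
Apply Lemma~\ref{lem:deviation}(b) with $p$ in place of $\mu$, and then
Lemma~\ref{lem:poisson}. The probability that all the blocks are conveyed and
$H^2(\hat p,p)>r/8$ is at most
\[
\exp\Big(\frac N{1024}+\frac14+\Gamma+\frac{2T\Gamma}n-\frac{Tr}{256}\Big)
\le\exp\Big(\frac14+\Gamma-\frac N{512}\Big)<\frac14,
\]
where we used $Tr=N$ and $2T\Gamma/n\le N/1024$. So with probability at least
$1/2$ the trial yields $H^2(\hat p,p)\le r/8$. In that case
$\mu'_i\ed(1-1/n)\hat p_i+1/(nk)$ is smooth, and
\[
H^2(p,\mu')\le2H^2(p,\hat p)+2\|\hat p-\mu'\|_1\le\frac r4+\frac4n\le\frac r2.\qedhere
\]
\end{proof}

\subsection{The Perturbed Likelihood}

Coding with $\mu$ itself is not enough. The input is an arbitrary string, and it
may consist entirely of symbols on which $p$ and $\mu$ differ. We use $\mu$
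instead to generate noise that stabilizes the likelihood.

Let $J\ed\lceil\log_2(nk)\rceil+1$, and let $b$ range over the $J$ \emph{scales}
$1,2,4,\ldots,2^{J-1}$. Let $T_0\ed560Jn$. The parties draw $T$ uniformly from
$[T_0,2T_0]$, and then independent vectors $Y^b\sim P_{(1+b)T\mu}$. Define
\[
\phi_{b,i}(p)\ed\log\frac{p_i+b\mu_i}{(1+b)\mu_i},
\qquad
U(p)\ed3\sum_{b,i}Y^b_i\,\phi_{b,i}(p).
\]
For a string $y$ and a symbol $i$, let
\begin{equation}
\label{eqn:predictor}
\Psi(y)\ed\max_{p\in\cP}p(y)e^{U(p)},
\qquad
s_i(y)\ed\frac{\Psi(yi)}{\Psi(y)},
\qquad
Q(i\mid y)\ed\frac{s_i(y)}{\sum_js_j(y)},
\end{equation}
with $Q(\cdot\mid y)$ arbitrary when $\Psi(y)=0$. Each value of $\Psi$ takes one
oracle call. The numerators telescope along a string, so the main task is to
show that $\sum_is_i(y)$ is close to one.

Fix $y$ with $\Psi(y)>0$, and let $\hat p$ attain $\Psi(y)$. Let
$\rho(p)\ed p(y)e^{U(p)}/\Psi(y)\le1$, so that $s_i(y)=\max_p\rho(p)p_i$. Define
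\[
\Delta_{b,i}\ed\max_{p\in\cP}\big[\log\rho(p)+3\phi_{b,i}(p)\big]
-3\phi_{b,i}(\hat p)\ge0.
\]
This is the gain from changing the maximizer when $Y^b_i$ increases by one. The
next lemma bounds the effect of a data symbol by the effect of a noise symbol at
a suitable scale.

\begin{Lemma}[Stability]
\label{lem:stability}
If $\mu$ is smooth, then
\[
0\le\sum_is_i(y)-1\le\sum_{b,i}(1+b)\mu_i\Delta_{b,i}+H^2(\hat p,\mu).
\]
\end{Lemma}
\begin{proof}
Fix $i$, and let $p$ attain $s_i(y)$. Let $s\ed s_i(y)/\mu_i$,
$u\ed p_i/\mu_i$ and $v\ed\hat p_i/\mu_i$. Then $v\le s\le u\le nk$, and in
particular $s_i(y)\ge\hat p_i$, which gives the left inequality. We claim that
\[
s-v\le\sum_b(1+b)\Delta_{b,i}+(\sqrt v-1)^2.
\]

If $s<1/2$, the claim holds because
$(\sqrt v-1)^2-(1/2-v)=2(\sqrt v-1/2)^2\ge0$.

Otherwise there is a scale $b$ with $b/2\le s\le b$. We have $\rho(p)=s/u$, and
$(u+b)^3/u$ is increasing for $u\ge b/2$. Hence
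\[
\Delta_{b,i}\ge\log\frac{s\,(u+b)^3}{u\,(v+b)^3}
\ge3\log\frac{s+b}{v+b}\ge\frac{3(s-v)}{s+b}\ge\frac{s-v}b.
\]
Multiplying the claim by $\mu_i$ and summing over $i$ proves the lemma.
\end{proof}

\begin{Lemma}
\label{lem:local}
Let $A\ge1$, let $x$ be a string of length at most $n$, and let $p^*\in\cP$ have
$p^*(x)>0$. Suppose that $\mu$ is smooth, that
$H^2(p^*,\mu)\le2048\,\Gamma/n$, and that
\begin{equation}
\label{eqn:prefix}
\log\mlp(y)\le\log p^*(y)+A+2\quad\text{for every proper prefix $y$ of $x$.}
\end{equation}
Then $\log(p^*(x)/Q(x))\le\Xi$ for a nonnegative random variable $\Xi$ with
\[
\EE\,\Xi\le\frac A{10}+O(\Gamma L^2).
\]
The implied constant is absolute, and in particular does not depend on $A$.
\end{Lemma}
\begin{proof}
The product of the numerators of $Q$ along $x$ is $\Psi(x)e^{-\max U}$, and
$\Psi(x)\ge p^*(x)e^{U(p^*)}$. As $\log t\le t-1$, we may take
\[
\Xi\ed\max_{p\in\cP}U(p)-U(p^*)+\sum_y\Big(\sum_is_i(y)-1\Big),
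\]
where $y$ ranges over the proper prefixes of $x$, including the empty one. Write
$\EE_T$ for expectation at a fixed $T\in[T_0,2T_0]$. Since $T\ge n$,
Lemma~\ref{lem:poisson} shows that $\wred(T\cP)$ and $\wred(2T\cP)$ are both at
most $5T\Gamma/n$.

\emph{The size of the noise.} By Lemma~\ref{lem:deviation}(a) and Jensen's
inequality, applied at each scale,
\begin{equation}
\label{eqn:maxU}
\EE_T\max_pU(p)\le15JT\Gamma/n.
\end{equation}
Using $\log(1+z)\ge z-z^2/(1+z)$ and $\sum_i(p_i-\mu_i)=0$, every distribution
$p$ satisfies
\begin{equation}
\label{eqn:drift}
-\sum_{b,i}(1+b)\mu_i\phi_{b,i}(p)
\le\sum_{b,i}\frac{(p_i-\mu_i)^2}{p_i+b\mu_i}\le2JH^2(p,\mu).
\end{equation}
In particular,
\begin{equation}
\label{eqn:Ustar}
-\EE_TU(p^*)\le6JTH^2(p^*,\mu)=O(JT\Gamma/n).
\end{equation}
Since $T=O(Jn)$, we obtain $\EE[\max_pU(p)-U(p^*)]=O(\Gamma J^2)$.

\emph{The location of the maximizer.} Fix a proper prefix $y$, and let $\hat p$
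attain $\Psi(y)$. By~\eqref{eqn:prefix}, $U(\hat p)\ge U(p^*)-3A$. On the other
hand, apply Lemma~\ref{lem:deviation}(b) with $2T$ in place of $T$ to the scale
$b=1$, and part (a) to the remaining scales. By Jensen's inequality,
\[
\EE_TU(\hat p)\le\frac{15(J+1)T\Gamma}n-\frac{3T}8\,\EE_TH^2(\hat p,\mu).
\]
Together with~\eqref{eqn:Ustar}, this yields
\begin{equation}
\label{eqn:location}
\EE_TH^2(\hat p,\mu)\le\frac{8A}T+O\Big(\frac{J\Gamma}n\Big).
\end{equation}

\emph{The normalizer.} Let $G(T)\ed\EE_T\log\Psi(y)$. The derivative of a
Poisson expectation with respect to a mean is the expected effect of adding one
point. These effects are bounded here, and therefore
\[
G'(T)=\EE_T\sum_{b,i}(1+b)\mu_i\big[\Delta_{b,i}+3\phi_{b,i}(\hat p)\big].
\]
It follows that
\[
\EE_T\Big[\sum_is_i(y)-1\Big]
\stackrel{(a)}\le G'(T)+7J\,\EE_TH^2(\hat p,\mu)
\stackrel{(b)}\le G'(T)+\frac A{10n}+O\Big(\frac{J^2\Gamma}n\Big),
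\]
where $(a)$ uses Lemma~\ref{lem:stability} and~\eqref{eqn:drift}, and $(b)$
uses~\eqref{eqn:location} and $T\ge560Jn$.

The noise at $2T_0$ is the sum of two independent copies of the noise at $T_0$.
So by~\eqref{eqn:maxU}, the average of $G'$ over $[T_0,2T_0]$ is
\[
\frac{G(2T_0)-G(T_0)}{T_0}\le\frac{\EE_{T_0}\max_pU(p)}{T_0}\le\frac{15J\Gamma}n.
\]
Summing over the at most $n$ prefixes, and using $J=O(L)$, proves the lemma.
\end{proof}

\subsection{The Code}
\label{sec:assemble}

Condition~\eqref{eqn:prefix} may fail for the maximum-likelihood distribution of
the input. When it does, cutting the input in two raises the likelihood by
enough to pay for an additional piece.

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let $A\ed C_0\Gamma L^2$, where $C_0$ is a large absolute constant, and let
$x\in[k]^n$ have $\mlp(x)>0$. For a string $y$, let $p^y$ be the oracle's
maximum-likelihood distribution, and let $F(y)\ed\log p^y(y)$. Then
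$F(y)\ge\log\mlp(y)-1$.

The encoder starts with the single piece $x$. Whenever a piece can be written as
$y'y''$ with both parts nonempty and $F(y')+F(y'')>F(y'y'')+A$, it is replaced by
the two parts. This ends after fewer than $n$ cuts, and the final pieces satisfy
\begin{equation}
\label{eqn:pieces}
\sum_{\text{pieces }y}\big(A-F(y)\big)\le A-F(x).
\end{equation}
For every final piece $y$ and every division $y=y'y''$ into nonempty parts,
\[
\log\frac{\mlp(y')}{p^y(y')}=\log\mlp(y')+\log p^y(y'')-F(y)
\le F(y')+F(y'')+2-F(y)\le A+2.
\]
So each piece $y$ satisfies~\eqref{eqn:prefix} with $p^*=p^y$.

For each piece $y$, the encoder sends its length, conveys a distribution $\mu$
close to $p^y$ by Lemma~\ref{lem:describe}, and encodes $y$ with the predictor
in~\eqref{eqn:predictor}. For large $C_0$, Lemma~\ref{lem:local} gives
$\EE\,\Xi\le A/5$, so $\Xi\le A/2$ with probability at least $3/5$. The
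tolerance of the oracle changes each conditional probability by a factor of at
most $e^{1/n}$. Hence with probability at least $1/2$ a trial encodes $y$ with
length at most $-F(y)+A/2+O(1)$. The other messages for the piece take
$O(\Gamma L^2)$ nats. For large $C_0$, the whole piece therefore costs at most
$A-F(y)$. By~\eqref{eqn:pieces}, the total length is at most
$\log(1/\mlp(x))+A+1$.

The same seed is used for all pieces. There are at most $2k^n\le2^{nk}$ possible
pieces, and each fails with probability at most $(n+1)2^{-2nk}$. So with
probability at least $1-2^{-n}$ none fails.

It remains to remove the knowledge of $\Gamma$. The encoder runs the procedure
for every $\Gamma\in\{1,\ldots,n\}$ and discards the runs that fail. It also
considers sending $x$ verbatim. It sends the shortest of these encodings,
preceded by $O(\log n)$ nats that identify the choice. Every run that it keeps
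is decodable, whether or not its $\Gamma$ was valid. If $\wred(\cP^n)\le n$,
then $\Gamma=\max\{1,\lceil\wred(\cP^n)\rceil\}$ gives the bound. Otherwise the
verbatim encoding has redundancy at most $n\log k+O(1)\le\wred(\cP^n)L+O(1)$.
\end{proof}

\subsection{Convex Classes}

\begin{Corollary}
\label{cor:convex}
If $\cP$ is a closed convex class over $[k]$, Theorem~\ref{thm:oracle} holds
with the likelihood oracle replaced by an oracle that maximizes linear functions
over $\cP$.
\end{Corollary}
\begin{proof}
Let $p^\circ$ be the average of $k$ members of $\cP$, the $i$th of which
maximizes $p_i$. Then $p\le kp^\circ$ for all $p\in\cP$. Consider a query of
length $N\ge1$. If $p^\circ_{z_j}+a_j=0$ for some $j$, the product vanishes on
$\cP$ and any answer is valid. Otherwise let $\epsilon\ed1/(4nN)$ and
\[
h(p)\ed\sum_{j=1}^N\log\big((1-\epsilon)p_{z_j}+\epsilon p^\circ_{z_j}+a_j\big).
\]
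The maximum of $h$ is below the logarithm of the optimal product by at most
$-N\log(1-\epsilon)\le1/(2n)$. The function $h$ is concave, and its second
derivative along any segment in $\cP$, parametrized by $[0,1]$, is at most
$N(k/\epsilon)^2$ in absolute value. After $t$ linear maximizations, the
Frank--Wolfe algorithm therefore has error at most
$2N(k/\epsilon)^2/(t+2)$~\cite{Jag13}. Polynomially many steps give a $p$ with
error at most $1/(2n)$, and we return $(1-\epsilon)p+\epsilon p^\circ\in\cP$.
\end{proof}

The corollary covers all classes described by a linear program of polynomial
size. Examples are the mixtures of polynomially many given distributions, the
distributions that are monotone in a partial order, those with given marginals,
and Wasserstein balls.

\section{Tail Classes}
\label{sec:tail}

We apply the volume formula to classes that no single envelope captures. Let
$F_0=1$ and $0<F_{j+1}\le F_j/2$. Let $\cT_F$ consist of the distributions over
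the positive integers with $\sum_{i\ge2^j}p_i\le F_j$ for all $j\ge1$, and let
$K_F$ be the corresponding corner. The unit mass at $1$ gives margin one on one
symbol. We write $\asymp$ for equality up to constant factors.

\begin{Theorem}
With absolute constants, $V(nK_F)\asymp\sum_{j\ge0}v(2^j,nF_j)$, where
\[
v(N,b)\ed
\begin{cases}
N\log(1+b/N)&\text{for }b>N,\\
\min\{Nb,\sqrt{Nb}\}&\text{for }b\le N.
\end{cases}
\]
In particular, if $F_j=2^{-j}(j+1)^{-\beta}$, then for large $n$, with constants
depending on $\beta$,
\[
\wred(\cT_F^n)\asymp
\begin{cases}
n^{1/\beta}&\text{for }1<\beta<2,\\
\sqrt n\log n&\text{for }\beta=2,\\
\sqrt n\,(\log n)^{1-\beta/2}&\text{for }\beta>2.
\end{cases}
\]
\end{Theorem}
\begin{proof}
Let $\Sigma(N,b)\ed\{\lambda\in[0,\infty)^N:\sum_i\lambda_i\le b\}$. Grouping the
symbols into the blocks $[2^j,2^{j+1})$ gives
\[
\prod_j\Sigma(2^j,F_j/2)\subseteq K_F\subseteq\prod_j\Sigma(2^j,F_j).
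\]
By additivity and the last part of Theorem~\ref{thm:volume}, it suffices to show
that $V\ed V(\Sigma(N,b))\asymp v(N,b)$.

By~\eqref{eqn:sigmabounds}, $\int e^{-a\lambda}d\nu\le1+1/a$ for $a>0$. Hence
$V\le ab+N\log(1+1/a)$. Taking $a=N/b$ and $a=\sqrt{N/b}$, and noting that also
$V\le N\log\sigma(b)\le Nb$, gives the upper bound.

For $b>N$, the lower bound follows from $V\ge N\log\sigma(b/N)$. For $b\le N$,
count the vectors with exactly $l$ nonzero coordinates, each at most $b/l$:
\[
e^V\ge1+\binom Nl\big(\sigma(b/l)-1\big)^l
\ge1+\bigg(\frac{Nb}{e\,l^2\sqrt{1+b/l}}\bigg)^l.
\]
If $Nb<100$, then $b<10$, and we take $l=1$. Otherwise we take
$l=\lfloor\sqrt{Nb}/10\rfloor$. Then $b/l\le20$, and the fraction is at least
$8$.

Now let $F_j=2^{-j}(j+1)^{-\beta}$. The last $j$ with $nF_j>2^j$ is
$j_0\asymp\log n$, and the terms up to $j_0$ sum to
$O(2^{j_0})=O(\sqrt n(\log n)^{-\beta/2})$. The others sum to order
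\[
\sum_{j>j_0}\min\{nj^{-\beta},\sqrt n\,j^{-\beta/2}\},
\]
which is the stated expression. It is $o(n)$ and of larger order than $\log n$,
so Theorem~\ref{thm:moment} applies.
\end{proof}

\begin{Remark}
In this example, the smallest box containing $nK_F$ has redundancy of order
$n(\log n)^{1-\beta}$. Every box inside $nK_F$ has redundancy at most
$\sum_j2^j\log(1+nF_j/2^j)=O(\sqrt n(\log n)^{-\beta/2})$. Thus neither has the
right order.
\end{Remark}

\section{A note on the remaining gaps}

Theorem~\ref{thm:oracle} loses a factor $\log^2(nk)$. For moment classes that
satisfy the conditions of Theorem~\ref{thm:moment}, the code of
Theorem~\ref{thm:volumecode} loses only a factor $25/\gamma$ and an additive
$O((\ell/\gamma)\log n)$. We do not know whether a constant factor is achievable
in polynomial time for all convex classes. Both of our encoders read the whole
block before transmitting, so the corresponding question for sequential
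prediction also remains open. Finally, for nonconvex classes we do not know
whether an ordinary maximum-likelihood oracle, without background terms, would
suffice.

\end{document}
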